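# A Direct Proof of the Consistency of Realized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brownlees, Nualart, and Sun showed that the graphical lasso, applied to a realized covariance estimator, estimates the integrated concentration matrix consistently and recovers its signs. Their result assumes an entrywise concentration inequality, an irrepresentability condition and a sufficiently large sample. We give a short, self-contained proof. An exact identity turns the optimality conditions into a linear system for the estimation error, and one orthogonal projection yields both the error bound and the support. No restricted estimator, Taylor remainder or fixed point theorem is needed, and the sample size requirement becomes weaker. We also give a short proof of their concentration inequality for the realized kernel, for bounded coefficients, independent Gaussian noise and deterministic sampling times.

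**Keywords:** Networks, Realized Covariance, Graphical Lasso

**JEL:** C13, C52, C58

## 1 Introduction

The zeros of an inverse covariance matrix mark the pairs of assets that are partially uncorrelated. Brownlees, Nualart, and Sun (2018), hereafter BNS, estimate this pattern from high frequency data by applying the graphical lasso to a realized covariance estimator. Their main result (BNS, Theorem 1) bounds the entrywise error of the resulting *realized network* estimator and shows that its signs are correct with high probability. It requires a tail bound for the initial estimator, an irrepresentability condition and a large enough sample.

The proof in BNS rests on five lemmas of Ravikumar, Wainwright, Raskutti, and Yu (2011), which implement the primal–dual witness method. One introduces a second estimator that is constrained to the true support, expands its inverse in a series, and bounds the remainder. The remainder is quadratic in the error, so Brouwer's theorem is used to place the second estimator near the truth. A dual feasibility check then shows that the two estimators agree.

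In this work we analyse the actual estimator directly. Let $\Sigma^*$ and $K^*$ be the true covariance and concentration matrices, and let $\hat K$ be the estimator, with inverse $\hat\Sigma$. Then

$$\Sigma^*(\hat K-K^*)\hat\Sigma=\Sigma^*-\hat\Sigma .$$

We read this as a linear system for $\hat K-K^*$ with a positive definite coefficient matrix. The coefficients involve $\hat\Sigma$, but the optimality conditions place $\hat\Sigma$ entrywise near $\Sigma^*$ *before anything is known about $\hat K$*. Hence there is nothing to localize, and the rest is linear algebra.

The argument also gives slightly more. The term $C_{\Sigma^*}^3C_{\Gamma^*}^2$ drops out of the sample size condition. Existence of the estimator is proved without assuming that the initial estimator is positive semidefinite, a property that many realized covariance estimators lack (see Koike 2019).

Our work relates to several earlier contributions. Lee, Sun, and Taylor (2015) and Li, Scarlett, Ravikumar, and Cevher (2014) prove selection consistency for general penalized estimators, again through a restricted problem. Graczyk, Kołodziejek, Nakashima, and Wilczyński (2025) sharpen the results of Ravikumar et al. (2011) and extend them to other penalties, using a witness and a fixed point argument. We do not recover their extensions.

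The ingredients we use are classical. The projection step follows the treatment of the linear lasso by van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2). The identity above is the resolvent identity, and Cai, Liu, and Luo (2011) combine a similar identity with an entrywise constraint to analyse a different estimator. Our contribution is the observation that this identity lets the linear argument apply to the graphical lasso without approximation. For the realized kernel we iterate the Burkholder–Davis–Gundy inequality, as in Carlen and Krée (1991). Wang and Zou (2010) use related moment bounds for realized volatility matrices.

Section 2 sets out the framework and Section 3 states the main result. Section 4 treats noisy and asynchronous prices, and Section 5 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1 Model

The log-prices of $n$ assets follow

$$dy(t)=b(t)\,dt+\Theta(t)\,dB(t),\tag{1}$$

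where $B$ is an $n$-dimensional Brownian motion and $b,\Theta$ are bounded and predictable. Write $(\sigma_{ij}(t))=\Theta(t)\Theta(t)'$. The integrated covariance matrix $\Sigma^*$ has entries $\sigma^*_{ij}=\int_0^1\sigma_{ij}(t)\,dt$ and is assumed positive definite. Its inverse $K^*=(k^*_{ij})$ is the integrated concentration matrix. The network joins $i\ne j$ when $k^*_{ij}\neq0$. As in BNS, $\Sigma^*$ is treated as fixed in the results of Section 3.

### 2.2 Estimation

Let $\bar\Sigma=(\bar\sigma_{ij})$ be a symmetric estimator of $\Sigma^*$ based on $m$ observations.

**Assumption 1.** There are positive constants $a,\beta,a_1,a_2,a_3$ and $\alpha_0\in\{0,1\}$ such that, for $m$ large, all $i,j$ and all $x\in[0,a_1]$,

$$P\big(|\bar\sigma_{ij}-\sigma^*_{ij}|>x\big)\le a_2m^{\alpha_0}\exp\big(-a_3(m^\beta x)^a\big).\tag{2}$$

Fan, Li, and Yu (2012) prove such bounds for the realized covariance and two-scales estimators. Throughout, $m$ is large enough for (2) to apply.

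**Realized Network Estimator.** For $\lambda>0$, set

$$\hat K_\lambda=(\hat k_{ij})=\arg\min_{K\succ0}\Big\{\operatorname{tr}(\bar\Sigma K)-\log\det K+\lambda\sum_{i\ne j}|k_{ij}|\Big\},\tag{3}$$

where $K$ ranges over the symmetric positive definite matrices.

## 3 Theory

For a matrix $X$, let $\|X\|_\infty$ be its largest absolute entry and $|||X|||_\infty$ its largest absolute row sum. Let $S=\{(i,j):k^*_{ij}\ne0\}$, which contains the diagonal, and let $X_S$ be the vector of entries of $X$ indexed by $S$. Let $s$ be the largest number of nonzero entries in a row of $K^*$. Put

$$\Gamma^*=\Sigma^*\otimes\Sigma^*,\qquad C_{\Sigma^*}=|||\Sigma^*|||_\infty,\qquad C_{\Gamma^*}=|||(\Gamma^*_{SS})^{-1}|||_\infty,\qquad k_{\min}=\min_{(i,j)\in S}|k^*_{ij}|.$$

**Assumption 2.** For some $\alpha\in(0,1]$ and all $e\in S^c$, we have $\|\Gamma^*_{eS}(\Gamma^*_{SS})^{-1}\|_1\le1-\alpha$.

Fix $\tau>2$. As is implicit in BNS, we take $a_2n^\tau>1$. We use their tuning parameter,

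$$\lambda=\frac{8\delta}{\alpha},\qquad\text{where}\qquad\delta=m^{-\beta}\Big(\frac{\log(a_2m^{\alpha_0}n^\tau)}{a_3}\Big)^{1/a}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\delta\le a_1\qquad\text{and}\qquad 3\,s\,C_{\Sigma^*}C_{\Gamma^*}(1+8\alpha^{-1})\,\delta\le\alpha.\tag{4}$$

*Then the following hold with probability at least $1-n^{2-\tau}$.*

*(a) Problem (3) has a unique solution, this solution vanishes outside $S$, and*

$$\|\hat K_\lambda-K^*\|_\infty\le\tfrac32(1+8\alpha^{-1})\,C_{\Gamma^*}\,\delta.\tag{5}$$

*(b) If $k_{\min}$ exceeds the right side of (5), then $\operatorname{sign}(\hat k_{ij})=\operatorname{sign}(k^*_{ij})$ for all $i,j$.*

BNS express their hypothesis as a lower bound on $m$. Let $d$ be the maximum degree of the network, taken to be $1$ if there are no edges, so that $s\le 2d$. Define

$$c_0=\max\Big\{\frac1{a_1},\ \ 6(1+8\alpha^{-1})^2d\max\big(C_{\Sigma^*}C_{\Gamma^*},C_{\Sigma^*}^3C_{\Gamma^*}^2\big),\ \ \alpha_0\,a_3^{1/a}e^{2/(a^2\beta)},\ \ \frac1{\min_i\sigma^*_{ii}}\Big\},$$

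$$\bar c_0=\max\Big\{c_0,\ \frac{2(1+8\alpha^{-1})C_{\Gamma^*}}{k_{\min}}\Big\},\qquad m_0(c)=\Big(\frac{2^{\alpha_0}}{a_3}\log\Big(a_2n^\tau\big(a_3^{-1/(a\beta)}c^{1/\beta}\big)^{\alpha_0}\Big)\Big)^{1/(a\beta)}c^{1/\beta}.$$

**Corollary 1 (BNS, Theorem 1).** *Let Assumptions 1 and 2 hold.*

*(a) If $m>m_0(c_0)$, then*
$$P\big(\|\hat K_\lambda-K^*\|_\infty\le2(1+8\alpha^{-1})C_{\Gamma^*}\delta\big)\ge1-n^{2-\tau}.$$

*(b) If $m>m_0(\bar c_0)$, then*
$$P\big(\operatorname{sign}(\hat k_{ij})=\operatorname{sign}(k^*_{ij})\text{ for all }i,j\big)\ge1-n^{2-\tau}.$$

The proof uses neither $C_{\Sigma^*}^3C_{\Gamma^*}^2$ nor the last entry of $c_0$. Since $C_{\Sigma^*}^2C_{\Gamma^*}\ge|||\Gamma^*_{SS}|||_\infty C_{\Gamma^*}\ge1$, the discarded term is the larger one in the inner maximum.

**Remark on the constants.** In the version of BNS that we consulted, the display defining $c_0$ does not agree with the appendix. We have stated the constants in the form that their proof requires.

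1. The factor $1+8\alpha^{-1}$ is squared, as in their appendix, and the inner maximum is the one in the lemmas they invoke. We make no claim for the first power shown in their display. Graczyk et al. (2025) likewise note that the argument of Ravikumar et al. (2011) needs an additional factor.
2. The exact form of the third entry is immaterial. The proof shows that it can be deleted once $m$ exceeds a constant depending only on $a\beta$.
3. Theorem 1 and Corollary 1 also hold with $C_{\Gamma^*}=|||(\Gamma^*)^{-1}|||_\infty$, because (8) below remains true.
4. Taking $d=1$ for the empty network follows Ravikumar et al. (2011). With $d=0$, part (a) would be false. Take $\Sigma^*=I$, $\alpha=a=a_1=a_2=1$ and $\alpha_0=0$. Let $\bar\Sigma=I$, except that $\bar\sigma_{11}=0.05$ with probability $\exp(-0.95a_3m^\beta)$. If $\delta=0.99$ and $\tau\ge50$, this probability exceeds $n^{2-\tau}$, and the error on that event is $19>18\delta$.

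## 4 Extensions

### 4.1 Microstructure Noise and Asynchronicity

BNS also verify Assumption 1 for the realized kernel (Barndorff-Nielsen, Hansen, Lunde, and Shephard 2008) under pairwise refresh time sampling. This section is independent of Section 3.

Fix assets $i,j$. The trading times are deterministic; times that are independent of prices and noise can be handled by conditioning. The refresh times $\tau_p$ of the pair satisfy $\tau_0=0$ and $\tau_m\le1\le\tau_{m+1}$. For $\ell=i,j$, let $t_{\ell p}\in(\tau_{p-1},\tau_p]$ be the last trade of asset $\ell$ up to $\tau_p$. We observe

$$x_{\ell p}=y_\ell(t_{\ell p})+\varepsilon_{\ell p}.$$

The variables $\varepsilon_{\ell p}\sim N(0,\eta_\ell^2)$ are independent of each other and of the filtration of $y$. Let $M$ be the smallest value of $m$ over all pairs.

Let $k$ be a function on $[0,1]$ with two bounded derivatives, $k(0)=1$ and $k(1)=k'(0)=k'(1)=0$. For an integer bandwidth $H\asymp m^{1/2}$, put $w_0=1$, $w_h=k((|h|-1)/H)$ for $1\le|h|\le H$, and $w_h=0$ otherwise.

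**Multivariate Realized Kernel Estimator.** In the normalization analysed in the appendix of BNS, $\bar\sigma_{K,ij}=(Q_{ij}+Q_{ji})/2$, where

$$Q_{ij}=\sum_{p=1}^{m-1}\sum_q w_{p-q}\,(x_{ip}-x_{i,p-1})(x_{jq}-x_{j,q-1}).$$

As in BNS, this formula uses up to $H$ returns on either side of the day. We therefore let (1) hold on $[-1,2]$ and assume that, for a constant $c$,

$$\tau_p-\tau_{p-1}\le c/m,\qquad -H\le p\le m+H.\tag{6}$$

**Theorem 2.** *In this setting there is $a_3>0$ such that, for $M$ large, all $i,j$ and all $x\ge0$,*

$$P\big(|\bar\sigma_{K,ij}-\sigma^*_{ij}|>x\big)\le e^2\exp(-a_3M^{1/4}x).$$

*The constant $a_3$ depends only on $c$, $k$, and the bounds on $H/m^{1/2}$, $|b_\ell|$, $\sigma_{\ell\ell}$ and $\eta_\ell$.*

Theorem 2 of BNS has an additional factor $M$ on the right and restricts $x$ to a bounded interval. By the bound above, Theorem 1 applies to the realized kernel with $M$ in place of $m$, and with $a=1$, $\beta=1/4$ and $\alpha_0=0$.

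## 5 Conclusions

Under Assumptions 1 and 2, the large sample properties of the realized network follow from the optimality conditions, the resolvent identity and one projection. The key step, Lemma 1 below, is deterministic. It therefore applies to the graphical lasso under Assumption 2 with any sufficiently accurate symmetric input matrix.

## A Technical Appendix

Theorem 1 follows from one deterministic lemma. Put $L=sC_{\Sigma^*}C_{\Gamma^*}$.

**Lemma 1.** *Let Assumption 2 hold. Let $\delta,\lambda>0$ and $u=\lambda+\delta$, and let $\bar\Sigma$ be symmetric. Suppose that*

$$\|\bar\Sigma-\Sigma^*\|_\infty\le\delta,\qquad \alpha\lambda\ge6\delta,\qquad Lu\le\alpha/3.\tag{7}$$

*Then (3) has a unique solution $\hat K$, which vanishes outside $S$ and satisfies $\|\hat K-K^*\|_\infty\le\frac32C_{\Gamma^*}u$.*

**Proof.** Let $X$ be any $n\times n$ matrix supported on $S$, symmetric or not, and let $Y=\Sigma^*X\Sigma^*$. Then $Y_S=\Gamma^*_{SS}X_S$ and $Y_{S^c}=\Gamma^*_{S^cS}X_S$. By the definition of $C_{\Gamma^*}$ and Assumption 2,

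$$\|X\|_\infty\le C_{\Gamma^*}\|Y_S\|_\infty,\qquad\|Y_{S^c}\|_\infty\le(1-\alpha)\|Y_S\|_\infty.\tag{8}$$

*Existence.* Taking $X=K^*$ in (8) gives $|||K^*|||_\infty\le L$, so the eigenvalues of $\Sigma^*$ are at least $1/L$. Since $\lambda\ge\delta$, the objective in (3) is at least

$$\operatorname{tr}(\Sigma^*K)-\delta\operatorname{tr}K-\log\det K\ \ge\ (1/L-\delta)\operatorname{tr}K-\log\det K.$$

As $\delta<1/L$, this tends to infinity when an eigenvalue of $K$ tends to $0$ or $\infty$. So a minimizer $\hat K$ exists, and it is unique by strict convexity.

*The linear system.* Put $\hat\Sigma=\hat K^{-1}$, $U=\hat\Sigma-\Sigma^*$ and $\Delta=\hat K-K^*$. The first order condition is $\hat\Sigma=\bar\Sigma+\lambda Z$, where $\|Z\|_\infty\le1$ and $Z_{ij}\hat k_{ij}=|\hat k_{ij}|$ for $i\ne j$. Hence

$$\Sigma^*\Delta\hat\Sigma=-U,\qquad\|U\|_\infty\le u,\qquad U_{ij}\Delta_{ij}\ge(\lambda-\delta)|\Delta_{ij}|\quad\text{for }(i,j)\in S^c.\tag{9}$$

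*The projection.* Since $\Sigma^*$ and $\hat\Sigma$ are positive definite, $[X_1,X_2]=\operatorname{tr}(X_1'\Sigma^*X_2\hat\Sigma)$ is an inner product on all $n\times n$ matrices. Let $D$ be the orthogonal projection of $\Delta$, in this inner product, onto the matrices supported on $S$. Set

$$T=\Sigma^*D\hat\Sigma,\qquad Y=\Sigma^*D\Sigma^*,\qquad v=\|Y_S\|_\infty.$$

Orthogonality says that $\Sigma^*(\Delta-D)\hat\Sigma=-(U+T)$ vanishes on $S$. In particular, $\|T_S\|_\infty\le u$. Each row of $D$ has at most $s$ nonzero entries, so (7) and (8) give

$$\|T-Y\|_\infty=\|\Sigma^*DU\|_\infty\le C_{\Sigma^*}\,s\|D\|_\infty\,u\le Luv\le\alpha v/3.$$

On $S$, this yields $(1-\alpha/3)v\le u$. On $S^c$, together with (8), it yields

$$\|T_{S^c}\|_\infty\le(1-2\alpha/3)v\le(1-\alpha/3)^2v\le(1-\alpha/3)u\le u-2\delta=\lambda-\delta.$$

By the last inequality in (9),

$$[\Delta-D,\Delta-D]=-\sum_{(i,j)\in S^c}\Delta_{ij}(U_{ij}+T_{ij})\le0.$$

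Therefore $\Delta=D$. So $\hat K$ is supported on $S$, and $\|\Delta\|_\infty\le C_{\Gamma^*}v\le\frac32C_{\Gamma^*}u$. ∎

**Proof of Theorem 1.** At $x=\delta$, the right side of (2) equals $n^{-\tau}$. By a union bound, $\|\bar\Sigma-\Sigma^*\|_\infty\le\delta$ with probability at least $1-n^{2-\tau}$. On this event (7) holds with $u=(1+8\alpha^{-1})\delta$, and Lemma 1 gives (a). For (b), the entries outside $S$ vanish, and an error smaller than $k_{\min}$ cannot change a sign on $S$. ∎

**Proof of Corollary 1.** We first show that $c\ge c_0$ and $m>m_0(c)$ imply $\delta\le1/c$. Put $\gamma=a\beta$, $\nu=a_3^{-1/\gamma}c^{1/\beta}$ and $\theta=(m/\nu)^\gamma$. The hypothesis and the desired conclusion read, respectively,

$$\theta>2^{\alpha_0}\log(a_2n^\tau\nu^{\alpha_0})\qquad\text{and}\qquad\theta\ge\log(a_2n^\tau m^{\alpha_0}).$$

For $\alpha_0=0$ there is nothing to prove, so let $\alpha_0=1$. The third entry of $c_0$ gives $\log\nu\ge2/\gamma^2$, and so $\theta>4/\gamma^2$. (Without that entry, $\theta\le4/\gamma^2$ would force $m=\nu\theta^{1/\gamma}\le e^{2/\gamma^2}(4/\gamma^2)^{1/\gamma}$, which justifies item 2 of the Remark.) Thus $\log\theta\le\sqrt\theta\le\gamma\theta/2$, and

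$$\log(a_2n^\tau m)=\log(a_2n^\tau\nu)+\gamma^{-1}\log\theta\le\theta/2+\theta/2,$$

as required.

Now $\delta\le1/c_0$ implies (4), because $s\le2d$ and $(1+8\alpha^{-1})^{-1}\le\alpha$. If $\delta\le1/\bar c_0$, then also $k_{\min}\ge2(1+8\alpha^{-1})C_{\Gamma^*}\delta$. Both parts follow from Theorem 1. ∎

**Proof of Theorem 2.** Write $\|\cdot\|_r$ for the $L^r(P)$ norm. We use the Burkholder–Davis–Gundy inequality in the following form (Barlow and Yor 1982; Carlen and Krée 1991). There is a universal constant $C_0$ such that every continuous local martingale $R$ starting at zero satisfies

$$\|R_t\|_r\le C_0\sqrt r\,\big\|\langle R\rangle_t^{1/2}\big\|_r\qquad\text{for all } r\ge2.$$

Below, $C$ denotes constants that depend only on the quantities listed in the theorem.

*One process for prices and noise.* Choose disjoint unit intervals $N_p$, $-H\le p\le m+H$, lying before time $-1$. Before time $-1$, let $\xi_\ell$ be $\eta_\ell$ times a Brownian motion, independent across assets and of the filtration of $y$. On $[-1,2]$, let $d\xi_\ell=dy_\ell$. We may take $\varepsilon_{\ell p}=\int_{N_p}d\xi_\ell$ without changing the joint law of prices and noise.

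For predictable $g$, apply the inequality above to the martingale part of $\xi_\ell$ and the Cauchy–Schwarz inequality to its drift, which is bounded and supported on $[-1,2]$. Minkowski's inequality then gives

$$\Big\|\int g\,d\xi_\ell\Big\|_r\le C\sqrt r\Big(\int\|g(t)\|_r^2\,dt\Big)^{1/2}.\tag{10}$$

Put $I_p=(t_{i,p-1},t_{ip}]$, $J_q=(t_{j,q-1},t_{jq}]$ and

$$\phi_p=1_{I_p}+1_{N_p}-1_{N_{p-1}},\qquad\psi_q=1_{J_q}+1_{N_q}-1_{N_{q-1}}.$$

The observed returns are $\int\phi_p\,d\xi_i$ and $\int\psi_q\,d\xi_j$. Let $v_{pq}=w_{p-q}1_{\{1\le p\le m-1\}}$ and $f(t,t')=\sum_{p,q}v_{pq}\phi_p(t)\psi_q(t')$. By Itô's product formula,

$$Q_{ij}=\int f(t,t)\,d\langle\xi_i,\xi_j\rangle_t+\iint_{t<t'}f\,d\xi_i(t)\,d\xi_j(t')+\iint_{t'<t}f\,d\xi_j(t')\,d\xi_i(t).\tag{11}$$

Two applications of (10) bound the $L^r$ norm of each double integral by $Cr(\iint f^2)^{1/2}$.

*The size of $f$.* The weights $w_h$ are the values at the integers of an even $C^1$ function, equal to $1$ on $[0,1]$, to $k((x-1)/H)$ on $[1,H+1]$, and to $0$ beyond. Its derivative is bounded by $C/H$ and has Lipschitz constant at most $C/H^2$. So the first differences of $w$ are $O(H^{-1})$, and the second differences are $O(H^{-2})$.

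The function $f$ is constant on each cell in the table below. It vanishes unless $0\le p\le m-1$ and $|p-q|\le H+1$, which leaves $O(mH)$ cells of each type. By (6), $I_p$ and $J_q$ have length at most $2c/m$. For $1\le p\le m-2$ we obtain the following orders.

| Cell | Value of $f$ | Order of $f$ | Total contribution to $\iint f^2$ |
|---|---|---|---|
| $I_p\times J_q$ | $v_{pq}$ | $1$ | $H/m$ |
| $I_p\times N_q$ | $v_{pq}-v_{p,q+1}$ | $H^{-1}$ | $1/H$ |
| $N_p\times J_q$ | $v_{pq}-v_{p+1,q}$ | $H^{-1}$ | $1/H$ |
| $N_p\times N_q$ | $v_{pq}-v_{p,q+1}-v_{p+1,q}+v_{p+1,q+1}$ | $H^{-2}$ | $m/H^3$ |

There are $O(H)$ further cells, those with $p\in\{0,m-1\}$. On these, $f=O(1)$ for the first three types and $f=O(H^{-1})$ for the last, so they contribute $O(H/m+1/H)$. Altogether, $\iint f^2\le Cm^{-1/2}$.

*The diagonal of $f$.* Note that $w_{-1}=w_0=w_1=1$. By the last row of the table, $f(t,t)=0$ on every $N_p$. Also $I_p\subset(\tau_{p-2},\tau_p]\subset J_{p-1}\cup J_p\cup J_{p+1}$. Hence $f(t,t)$ is the indicator of $I_1\cup\dots\cup I_{m-1}$. By (6), the first term in (11) differs from $\sigma^*_{ij}$ by at most $C/m$.

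*Conclusion.* The same bounds apply to $Q_{ji}$, and $m\ge M$. Thus

$$\|\bar\sigma_{K,ij}-\sigma^*_{ij}\|_r\le CrM^{-1/4}\qquad\text{for all }r\ge2.$$

Take $r=xM^{1/4}/(eC)$. If $r\ge2$, Markov's inequality bounds the probability in the theorem by $e^{-r}$. If $r<2$, that probability is trivially at most $e^{2-r}$. The theorem follows with $a_3=1/(eC)$. ∎
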